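\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\uC}{\underline C}
\newcommand{\one}{\mathbf 1}
\newcommand{\D}{\mathsf D}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\title{Efficient Algorithmic Subsampling under Multiway Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately the mean of a two-way clustered array can be estimated when only $L$ of its cells may be read. Chiang, Li and Sasaki proved a central limit theorem for Bernoulli subsampling. For the same budget, we prove a central limit theorem for a data-driven subsampler whose limit variance is the smallest that any unbiased adaptive scheme can attain. On arrays with comparable sides, the improvement is strict unless the cluster effects affect neither the mean nor the variance of a cell, and the ratio of the variances can be arbitrarily large. A local minimax theorem shows that no algorithm, biased or not, does better at any latent block model or at any degenerate law. For budgets that are large relative to the numbers of rows and columns, we find the optimal constant in closed form. It is the squared mean of the conditional standard deviation of a cell given its unobserved row and column effects. No smoothness or rank condition is needed.
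\end{abstract}

\section{Introduction}

Two-way clustered data sets, such as scanner data indexed by products and markets, are often too large to process in full. A researcher who can afford to read $L$ of the $N\times M$ cells must decide which ones to read. Chiang, Li and Sasaki (2021), hereafter CLS, select cells by independent coin flips. Let $\uC=\min\{N,M\}$ and $\uC/L\to\Lambda$. Their main theorem states that the subsample mean is $\sqrt{\uC}$-asymptotically normal with variance
\[
\Gamma=\Gamma_A+\Lambda\Gamma_B ,
\]
where $\Gamma_A$ is the limit variance of the full-sample mean and $\Gamma_B$ is the variance of one cell. The second term keeps the limit Gaussian under degeneracy. It is also the loss of efficiency caused by subsampling.

How much of this loss is unavoidable? Spreading the cells evenly over rows and columns removes the part due to additive cluster effects. No weighted average with a design fixed in advance removes the part due to their interaction, and under degeneracy balancing gains nothing. An algorithm may, however, use the cells it has read to decide what to read next. The difficulty is that the cluster effects are unobserved and crossed. Learning them uses up the budget, and what a cell reveals about its row depends on what is known about its column.

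In this paper, we replace $\Gamma$ in the theorem of CLS by an optimal matrix $\Gamma^\star$. Theorem \ref{t:clt} gives one procedure that reads at most $L$ cells, requires no knowledge of the law of the data, and has the limit $N(0,\Gamma^\star)$ together with a consistent variance estimator. The trace $\gamma^\star$ of $\Gamma^\star$ is the least variance of any unbiased adaptive scheme. Theorem \ref{t:gain} evaluates the gain and determines when Bernoulli subsampling is optimal. Let $\sigma$ be the conditional standard deviation of a cell given its row and column effects. At every degenerate law, $\gamma^\star=\Lambda(E\sigma)^2$, which is what Neyman allocation would achieve if the effects were observed.

Theorem \ref{t:lam} extends the optimality to all randomized adaptive algorithms at every degenerate law and every latent block model. Block models are dense in the model of CLS. Theorem \ref{t:large} treats budgets with $N+M\ll L\ll NM$. There the optimal mean squared distance from the full-sample mean is $(E\sigma)^2/L$, whatever the dependence structure.

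Two qualifications apply. Exact attainment uses a logarithm more than the second moment assumed by CLS. Under their assumption alone, we attain the bounds up to any prescribed factor $1+\epsilon$. Also, for a fixed $\Lambda$ and a general non-degenerate law with infinitely many latent types, our lower bound for \emph{biased} algorithms is not shown to equal $\gamma^\star$. For comparable $N$ and $M$, the gap is $o(\Lambda)$ as $\Lambda\to0$.

{\bf Relation to the Literature:}
Algorithmic subsampling was brought to econometrics by Lee and Ng (2020). Inference under two-way clustering with possible degeneracy is studied by Menzel (2021) and Davezies, D'Haultf\oe uille and Guyonvarch (2025). The closest successor of CLS is Hounyo, Lin, Song and Wang (2026), who average random matchings of rows to columns and prove Berry--Esseen bounds that are uniform over large classes of laws. Related work on incomplete $U$-statistics covers random designs (Janson, 1984; Chen and Kato, 2019; Leung, 2024) and balanced designs (Blom, 1976; Lee, 1982; Miglioli and Awan, 2025). All these designs are independent of the data. In our setting such designs are subject to the barrier \eqref{e:barrier} below, which our procedures cross. Our limits are locally uniform, and we do not claim the global uniformity of Hounyo et al.

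When the variables that guide the design are observed, stratification and optimal allocation go back to Neyman (1934). Adaptive versions are given by \'Etor\'e and Jourdain (2010) and Zrnic and Cand\`es (2024), and versions for $U$-statistics by Kong and Zheng (2021) and Davy, Cl\'emen\c con and Laclau (2026). Armstrong (2022) proves efficiency bounds over adaptive experiments with independent units, and our explicit lower bounds follow the same reasoning. Fisch et al.\ (2026) use matrix completion to build control variates. The idea of describing a row by its entries in a few reference columns comes from Aldous (1981) and Lov\'asz and Szegedy (2010). Duality for unbiased estimation goes back to Barankin (1949). The main new steps here are to identify the dual solution with a perturbation of the latent effects, and to convert an arbitrary algorithm into a rule to which the duality applies.

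{\bf Organization:}
Section \ref{s:main} presents the procedure, its central limit theorem and the efficiency bound. Section \ref{s:large} treats large budgets. Sections \ref{s:ols} and \ref{s:designs} give applications, and Section \ref{s:conc} concludes. The proofs are in the appendix.

\section{The Adaptive Multiway Algorithmic Subsampling}\label{s:main}

The data are $\{W_{ij}:1\le i\le N,\ 1\le j\le M\}$, with values in $\R^d$. For a Borel function $f:\R^d\to\R^k$, the target is $\mu=E[f(W_{11})]$. We write $\var X=\tr\cov X$ and use squared Euclidean loss. Any other quadratic loss is covered by transforming $f$ linearly. Limits are taken as $\uC\to\infty$.

\begin{assumption}[Sampling]\label{a:s}
$W_{ij}=\tau(\alpha_i,\beta_j,\varepsilon_{ij})$ for a Borel function $\tau$ and three mutually independent i.i.d.\ families $(\alpha_i)$, $(\beta_j)$, $(\varepsilon_{ij})$. Moreover, $E\|f(W_{11})\|^2<\infty$.
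\end{assumption}

\noindent By the Aldous--Hoover representation, these are the separately exchangeable and dissociated arrays of CLS. Let $\mathcal P$ be the set of their laws, and let $P\in\mathcal P$ be the true law. Write $Q_{xy}$ for the law of $W_{11}$ given $(\alpha_1,\beta_1)=(x,y)$. Abbreviating $f(W_{11})$ to $f$, define
\begin{gather*}
a=E[f|\alpha_1]-\mu,\qquad b=E[f|\beta_1]-\mu,\qquad m=E[f|\alpha_1,\beta_1],\qquad \Sigma=\cov(f|\alpha_1,\beta_1),\\
\sigma_a^2=\var a,\qquad \sigma_b^2=\var b,\qquad \sigma=(\tr\Sigma)^{1/2},\qquad \bar\sigma=E\sigma .
\end{gather*}
We call $P$ \emph{degenerate} if $a=b=0$.

\begin{assumption}[Budget]\label{a:b}
$\uC/N\to\lambda_1$, $\uC/M\to\lambda_2$ and $\uC/L\to\Lambda\in(0,\infty)$.
\end{assumption}

\noindent This is the regime that CLS recommend, and the one in which subsampling changes their limit. Their matrices are $\Gamma_A=\lambda_1\cov a+\lambda_2\cov b$ and $\Gamma_B=\cov f$.

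The residuals $f-\mu-a-b$ of distinct cells are uncorrelated. By the Cauchy--Schwarz inequality, a weighted average of $L$ cells, with cells and weights chosen independently of the data, therefore has variance at least
\begin{equation}\label{e:barrier}
\frac{\sigma_a^2}{N}+\frac{\sigma_b^2}{M}+\frac{\var(m-a-b)+E\sigma^2}{L}.
\end{equation}

\subsection{The Efficient Variance}

A \emph{rule} $R$ operates on a block of $n_1$ rows and $n_2$ columns. It reads distinct cells one at a time, stops, and returns a vector $T$. Each decision, and the output, is a measurable function of an independent random seed and the values read so far. The rule is \emph{unbiased for $f$} if $E_{P'}T=E_{P'}f$ for all $P'\in\mathcal P$. If it reads $\nu$ cells on average under $P$, its \emph{cost} is
\[
c(R)=\max\{\lambda_1n_1,\ \lambda_2n_2,\ \Lambda\nu\}\ge1 .
\]
Call blocks \emph{diagonal} if no two share a row or a column. Diagonal blocks of equal size are i.i.d., and the array and the budget allow about $\uC/c(R)$ runs of $R$ on such blocks. This motivates the definition
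\begin{equation}\label{e:gstar}
\gamma^\star=\inf\{c(R)\var_P T:\ R\text{ is unbiased for }f\}.
\end{equation}
The infimum is over all block sizes, including $N\times M$ itself. Thus every unbiased estimator that reads at most $L$ cells has normalized variance at least $\gamma^\star-o(1)$, even if it is designed with knowledge of $P$.

\begin{lemma}[Efficient Covariance]\label{l:cov}
Under Assumptions \ref{a:s} and \ref{a:b}, there is a matrix $\Gamma^\star$ with $\tr\Gamma^\star=\gamma^\star$ such that $c(R_n)\cov_PT_n\to\Gamma^\star$ along every minimizing sequence in \eqref{e:gstar}.
\end{lemma}

\subsection{The Central Limit Theorem}\label{s:clt}

Put $t=L^{1/20}$ and $f_t=f\one\{\|f\|\le t\}$. We reserve a fraction $\delta=\delta_L$ of the budget for the remainder $f-f_t$.

\begin{assumption}[Reserve]\label{a:t}
$\delta\ge1/\log L$, $\delta\to\delta_0\in[0,1)$, and $E\|f-f_t\|^2=o(\delta)$.
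\end{assumption}

\noindent Any fixed $\delta\in(0,1)$ satisfies this for large $L$ under Assumption \ref{a:s} alone. If $E[\|f\|^2\log(1+\|f\|)]<\infty$, then $\delta=1/\log L$ satisfies it with $\delta_0=0$.

Fix an increasing sequence of nontrivial finite partitions $\mathcal B_r$ of $\R^d$ that generates the Borel sets. A rule is \emph{simple} if it uses finitely many fair coin flips, sees each cell only through its atom of some $\mathcal B_r$, and has a rational output $T_0$. Given a rational $\rho\in(0,1)$ and a function $\phi$, the \emph{audited} version of the rule draws $\xi\sim\text{Bernoulli}(\rho)$, reads the whole block $W$ if $\xi=1$, and returns
\begin{equation}\label{e:audit}
T(\phi)=T_0+\frac{\xi}{\rho}\left(\bar\phi-E[T_0|W]\right).
\end{equation}
Here $\bar\phi$ is the block average of $\phi$, and $E[T_0|W]$ is a finite average over the coin flips. The audit makes the rule unbiased for $\phi$, in the manner of the randomized bias correction of Rhee and Glynn (2015). Enumerate the audited simple rules as $R_1,R_2,\dots$, with outputs $T_j(\phi)$.

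Let $B=\lceil\log L\rceil$. The procedure has three steps, all carried out on mutually diagonal blocks.
\begin{enumerate}
\item \emph{Reserve.} Average $f-f_t$ over $\lfloor\delta\min\{\uC,L\}\rfloor$ single cells.
\item \emph{Pilot.} Read $\lceil\sqrt L\rceil$ blocks of size $B\times B$. Consider the rules $R_j$, $j\le B$, for which $n_1n_2$, $\sup\|T_0\|$ and $1/\rho$ are at most $B$. Run each once on every pilot block. Let $\hat V_j$ be the sample covariance of $T_j(f_t)$ and $\hat\nu_j$ the average number of cells used. Put
\[
\hat c_j=\uC\max\{n_{1j}/N,\ n_{2j}/M,\ \hat\nu_j/L\},
\]
and let $\hat\jmath$ minimize $\hat c_j\tr\hat V_j$.
\item \emph{Main sample.} Average $T_{\hat\jmath}(f_t)$ over $\hat n=\lfloor(1-\delta-1/B)\uC/\hat c_{\hat\jmath}\rfloor$ new blocks. If the budget runs out first, set this average to zero.
\end{enumerate}
Let $\hat\mu$ be the sum of the averages in Steps 1 and 3, and let $\hat\Gamma=\uC\,\hat V_{\hat\jmath}/\hat n$. The steps are feasible for all large $\uC$.

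To rule out superefficiency, we state the theorem under local alternatives. A \emph{direction} $h=(u,v,s)$ consists of bounded $\R^k$-valued functions $u(\alpha_1)$, $v(\beta_1)$ and $s(\alpha_1,\beta_1,W_{11})$ with $Eu=Ev=0$ and $E[s|\alpha_1,\beta_1]=0$. For small $\theta\in\R^k$, define $P_\theta\in\mathcal P$ by multiplying the laws of $\alpha_i$, of $\beta_j$, and of $W_{ij}$ given $(\alpha_i,\beta_j)$ by the densities $1+\theta^\top u$, $1+\theta^\top v$ and $1+\theta^\top s$. In particular $P_0=P$.

\begin{theorem}[Central Limit Theorem]\label{t:clt}
Suppose that Assumptions \ref{a:s}--\ref{a:t} hold. For every direction and every sequence $\theta=O(L^{-1/2})$, under $P_\theta$,
\[
\sqrt{\uC}\,\{\hat\mu-\mu(P_\theta)\}\overset{d}{\to}N\left(0,\frac{\Gamma^\star}{1-\delta_0}\right),\qquad
\hat\Gamma\overset{P}{\to}\frac{\Gamma^\star}{1-\delta_0},\qquad
\uC\,E_\theta\|\hat\mu-\mu(P_\theta)\|^2\to\frac{\gamma^\star}{1-\delta_0}.
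\]
\end{theorem}

Appendix \ref{p:clt} contains the proof. We next compare $\gamma^\star$ with $\tr\Gamma$. Write $\{x\}$ for the fractional part of $x$, and let $\kappa(x)=1-\{x\}(1-\{x\})/x$, with $\kappa(0)=0$. Then $\kappa(x)>0$ for $x>0$, $\kappa(x)=x$ on $[0,1]$, and $\kappa=1$ at the positive integers. Define
\begin{align*}
\underline\gamma&=(\lambda_1\vee\Lambda)\sigma_a^2+(\lambda_2\vee\Lambda)\sigma_b^2+\Lambda\bar\sigma^2,\\
\overline\gamma&=\tr\Gamma-\Lambda\kappa(\lambda_1/\Lambda)\sigma_a^2-\Lambda\kappa(\lambda_2/\Lambda)\sigma_b^2 .
\end{align*}

\begin{theorem}[Gain over Bernoulli Subsampling]\label{t:gain}
Under Assumptions \ref{a:s} and \ref{a:b}, the following hold.
\begin{enumerate}
\item[(i)] $\underline\gamma\le\gamma^\star\le\overline\gamma$. In particular, $\gamma^\star<\tr\Gamma$ whenever $\Gamma_A\ne0$.
\item[(ii)] If $P$ is degenerate, then $\gamma^\star=\underline\gamma=\Lambda\bar\sigma^2$. The equality $\gamma^\star=\underline\gamma$ also holds if $m=\mu+a+b$, $\sigma$ is constant, and $\lambda_1/\Lambda,\lambda_2/\Lambda\in[0,1]\cup\mathbb N$.
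\item[(iii)] If $\lambda_1\lambda_2>0$, then $\gamma^\star=\tr\Gamma_A+\Lambda\bar\sigma^2+o(\Lambda)$ as $\Lambda\to0$.
\item[(iv)] If $\lambda_1\lambda_2>0$, then $\gamma^\star=\tr\Gamma$ if and only if $m$ and $\sigma$ are almost surely constant.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) show how the barrier \eqref{e:barrier} is crossed. The interaction variance disappears, and $E\sigma^2$ falls to $(E\sigma)^2$.

The limit in Theorem \ref{t:clt} remains Gaussian under degeneracy. Part (i), applied to $q^\top f$, shows that $q^\top\Gamma^\star q>0$ unless $q^\top a=q^\top b=0$ and $q^\top f$ is a noiseless function of $(\alpha_1,\beta_1)$. Outside that case the usual $t$-statistic is asymptotically standard normal.

\subsection{The Efficiency Bound}

We now drop unbiasedness. An \emph{algorithm} is any sequence of rules on the $N\times M$ array that read at most $L$ cells. If $\check\mu$ is its output, its local asymptotic minimax risk at $P$ is
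\[
\mathcal R=\sup_{h}\ \sup_{K>0}\ \liminf\ \sup_{\|\theta\|\le K/\sqrt L}\ \uC\,E_\theta\|\check\mu-\mu(P_\theta)\|^2 .
\]
Call $P$ a \emph{latent block model} if $\alpha_i$ and $\beta_j$ take finitely many values, called types. The laws $Q_{xy}$ are unrestricted.

\begin{theorem}[Efficiency Bound]\label{t:lam}
Under Assumptions \ref{a:s} and \ref{a:b}, every algorithm satisfies
(i) $\mathcal R\ge\underline\gamma$ at every $P$, and
(ii) $\mathcal R\ge\gamma^\star$ at every latent block model.
\end{theorem}

By Theorem \ref{t:clt}, our procedure has $\mathcal R=\gamma^\star/(1-\delta_0)$. Hence $\gamma^\star$ is the infimum of $\mathcal R$ over all algorithms at every latent block model and at every law in Theorem \ref{t:gain}(ii).

Block models are dense in $\mathcal P$ for weak convergence of finite-dimensional distributions, as one sees by resampling the rows and columns of a large block. For data in a fixed finite set, this gives a generic statement. The space $\mathcal P$ is then compact and metrizable, and $\gamma^\star$ is an infimum of continuous functions by Lemma \ref{l:count}. Its points of continuity therefore form a dense $G_\delta$ set. At each such point $P$, part (ii) gives $\liminf\sup_{P'\in\mathcal U}\uC E_{P'}\|\check\mu-\mu(P')\|^2\ge\gamma^\star(P)$ for every neighborhood $\mathcal U$ and every algorithm.

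\section{Large Budgets}\label{s:large}

If $\uC/L\to0$, the limit of CLS is $N(0,\Gamma_A)$ and no longer shows the subsampling error. We measure that error directly, as the distance from the full-sample mean $\bar f_{NM}=(NM)^{-1}\sum_{i,j}f(W_{ij})$.

\begin{assumption}[Large Budget]\label{a:l}
$L/(N+M)\to\infty$ and $L/(NM)\to0$.
\end{assumption}

In this regime no search over rules is needed. Choose $r\to\infty$ so slowly that $r(N+M)=o(L)$ and $H=|\mathcal B_r|^{2r}\le L^{1/10}$. All draws below are uniform and with replacement.
\begin{enumerate}
\item Read the first $r$ rows and the first $r$ columns, called the \emph{anchors}. Group the other rows by the $\mathcal B_r$-atoms of their $r$ anchor cells, and do the same for the columns. Products of groups split the set $\mathcal I$ of remaining cells into at most $H$ strata, with shares $\pi_l$.
\item Draw $\lceil\sqrt L\rceil$ cells from each stratum. Let $\hat\sigma_l^2$ be $L^{-1/10}$ plus the trace of the sample covariance of $f_t$, and put $\hat\sigma=\sum_l\pi_l\hat\sigma_l$.
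\item Put $L'=(1-\delta)L-r(N+M)-H(\lceil\sqrt L\rceil+1)$. Draw $n_l=\lceil L'\pi_l\hat\sigma_l/\hat\sigma\rceil$ cells from stratum $l$, and form the stratified mean of $f_t$. Add the mean of $f-f_t$ over $\lfloor\delta L\rfloor$ draws from $\mathcal I$.
\end{enumerate}
Multiply the result by $|\mathcal I|/(NM)$ and add the known contribution of the anchor cells to $\bar f_{NM}$. The resulting estimator $\tilde\mu$ reads at most $L$ cells. Define $\Gamma_S=\bar\sigma E[\Sigma/\sigma]$, with $0/0=0$, so that $\tr\Gamma_S=\bar\sigma^2$.

\begin{theorem}[Exact Cost of Subsampling]\label{t:large}
Suppose that Assumptions \ref{a:s} and \ref{a:l} hold.
\begin{enumerate}
\item[(i)] Let Assumption \ref{a:t} hold. For every direction and every sequence $\theta=O(L^{-1/2})$,
\[
\sqrt L\,(\tilde\mu-\bar f_{NM})\overset{d}{\to}N\left(0,\Gamma_S/(1-\delta_0)\right)
\]
conditionally on the data, in $P_\theta$-probability. Also, $LE_\theta\|\tilde\mu-\bar f_{NM}\|^2\to\bar\sigma^2/(1-\delta_0)$.
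\item[(ii)] Every algorithm satisfies
$\displaystyle\sup_{h,K}\ \liminf\sup_{\|\theta\|\le K/\sqrt L}LE_\theta\|\check\mu-\bar f_{NM}\|^2\ge\bar\sigma^2$.
\end{enumerate}
\end{theorem}

\noindent The corresponding constant for Bernoulli subsampling is $\tr\Gamma_B=\bar\sigma^2+\var m+\var\sigma$.

\section{Application to the Ordinary Least Squares}\label{s:ols}

Least squares and linear instrumental variables coefficients have the form $\varphi(\mu)$, where $f$ collects the relevant cross products. Suppose that $\varphi$ is twice continuously differentiable near $\mu$, with Jacobian $A$ at $\mu$.

First average $f$ over $\lceil L^{3/4}\rceil$ diagonal cells to obtain $\mu_0$, and let $A_0$ be the Jacobian at $\mu_0$. On the remaining rows, columns and budget, run the procedure of Section \ref{s:clt} with $A_0f$ and $A_0f_t$ in place of $f$ and $f_t$. Call the result $\hat z$, and put $\hat\varphi=\varphi(\mu_0)+\hat z-A_0\mu_0$.

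\begin{corollary}\label{c:ols}
Under Assumptions \ref{a:s}--\ref{a:t}, $\sqrt{\uC}\{\hat\varphi-\varphi(\mu)\}\overset{d}{\to}N(0,\Gamma^\star_{Af}/(1-\delta_0))$, where $\Gamma^\star_{Af}$ is the efficient covariance for the function $Af$.
\end{corollary}

\noindent For the regression of $Y$ on $X$ with residual $U$, the function $A(f-\mu)$ is $E[XX^\top]^{-1}XU$. Theorem \ref{t:gain}, applied to it, gives the gain over the subsampled least squares estimator of CLS.

\section{Application to Four Simulation Designs}\label{s:designs}

The table evaluates the limit variances for the four designs simulated by CLS, with $N=M$ and $L=cN$ for an integer $c$. All latent variables have mean zero and variance one. The third column is \eqref{e:barrier} multiplied by $N$, which is attained by the repeated matchings of Hounyo et al.\ (2026). The last column follows from Theorem \ref{t:gain}, and its $o(1)$ refers to $c\to\infty$.

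\begin{center}
\begin{tabular}{lccc}
\hline\hline
$W_{ij}$ & Bernoulli & Balanced & $\gamma^\star$\\
\hline
$\sqrt{0.5}\,\alpha_i+\sqrt{0.1}\,\beta_j+\sqrt{0.2}\,\varepsilon_{ij}$ & $0.6+0.8/c$ & $0.6+0.2/c$ & $0.6+0.2/c$\\
$\sqrt{0.2}\,\varepsilon_{ij}$ & $0.2/c$ & $0.2/c$ & $0.2/c$\\
$\alpha_i\beta_j-\alpha_i-\beta_j+\varepsilon_{ij}$ & $2+4/c$ & $2+2/c$ & $2+(1+o(1))/c$\\
$\alpha_i\beta_j+\varepsilon_{ij}$ & $2/c$ & $2/c$ & $1/c$\\
\hline\hline
\end{tabular}
\end{center}

\noindent The last row is the leading example of non-Gaussian degeneracy. If its noise variance is $\epsilon^2$, both earlier methods exceed the optimum by the factor $1+\epsilon^{-2}$.

\section{Conclusion}\label{s:conc}

We have replaced the variance in the central limit theorem of CLS by the least variance available to unbiased adaptive subsampling. We have also shown that it is the efficiency bound for all algorithms at latent block models and degenerate laws, and have found the exact constant for large budgets. It remains open whether Theorem \ref{t:lam}(ii) holds at every law. Our procedures are designed to establish attainability without structural assumptions, and they may approach their limits slowly. Rates of convergence would require conditions on $\tau$.

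\appendix
\section*{Appendix}

We use the following notation. A \emph{line} is a row or a column, and $\|X\|_2^2=E\|X\|^2$. For the cell component of a direction, $\|s\|_\star^2=\operatorname{ess\,sup}E[\|s\|^2|\alpha_1,\beta_1]$. An event is \emph{negligible} if its probability is $O(L^{-q})$ for every $q$.

Let $\Psi$ be the set of maps $\psi:\mathcal P\to\R^k$ of the form $\psi(P')=E_{P'}T$, where $T$ is the output of a rule, integrable under every $P'$ and square integrable under $P$. Define
\[
|\psi|_P^2=\inf c(R)\var_PT,
\]
the infimum being over the rules that represent $\psi$. Thus $|\mu|_P^2=\gamma^\star$.

Averaging $T$ over the seed and over relabelings of lines gives a kernel $g$, symmetric in the rows and in the columns of an $n_1\times n_2$ block, with $\psi(P')=E_{P'}g$. Put $\chi=n_1n_2E[g|\alpha_1,\beta_1,W_{11}]$ and
\[
u_\psi=n_1(E[g|\alpha_1]-Eg),\qquad v_\psi=n_2(E[g|\beta_1]-Eg),\qquad s_\psi=\chi-E[\chi|\alpha_1,\beta_1].
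\]
Differentiating the density of $P_\theta$ on the block gives
\begin{equation}\label{e:grad}
\dot\psi(h):=\dv_\theta\psi(P_\theta)\big|_{\theta=0}=E[u_\psi^\top u+v_\psi^\top v+s_\psi^\top s].\tag{G}
\end{equation}
Hence the \emph{gradient} $(u_\psi,v_\psi,s_\psi)$ depends only on $\psi$ and is linear in $\psi$. The gradient of $\mu$ is $(a,b,f-m)$.

The lemmas in Appendix \ref{s:lem} do not rely on Appendix \ref{s:proofs}.

\section{Proofs of the Main Results}\label{s:proofs}

\subsection{Proof of Lemma \ref{l:cov}}\label{p:cov}
Take two rules with costs $c_1,c_2$ and variances $V_1,V_2$. Run them $k_1$ and $k_2$ times on diagonal blocks and add the two averages. The product of cost and variance is at most $(k_1c_1+k_2c_2)(V_1/k_1+V_2/k_2)$, whose infimum over $k_1,k_2$ is $(\sqrt{c_1V_1}+\sqrt{c_2V_2})^2$. Thus $\Psi$ is a vector space and $|\cdot|_P$ is a seminorm. By the Hahn--Banach theorem there is a linear functional $\D$ on $\Psi$ with
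\begin{equation}\label{e:hb}
\D(\mu)=\sqrt{\gamma^\star},\qquad|\D(\psi)|\le|\psi|_P\quad\text{for all }\psi\in\Psi .
\end{equation}
Define $G$ by $\D(A\mu)=\tr(AG)$ for all $k\times k$ matrices $A$, and set $\Gamma^\star=\sqrt{\gamma^\star}\,G$. We prove the following stronger claim.

\smallskip\noindent\emph{Claim.} Let $R_n$ be unbiased for $f_n$, where $f_n\to f$ in $L^2(P)$ and each $f_n$ is bounded or equal to $f$. If $c_n\ge(1-o(1))c(R_n)$ and $\limsup c_n\var_PT_n\le\gamma^\star$, then $c_n\cov_PT_n\to\Gamma^\star$.
\smallskip

Let $V$ be a limit point of this bounded sequence of matrices, and put $\mu_n(P')=E_{P'}f_n$. A one-cell rule shows that $|A(\mu_n-\mu)|_P\to0$. Applying \eqref{e:hb} to $A\mu_n$, which is represented by $AT_n$, we obtain
\[
\tr(AVA^\top)-\{\tr(AG)\}^2\ge0\quad\text{for all }A.
\]
At $A=I$ the left side is $\tr V-\gamma^\star\le0$. So $A=I$ minimizes it, and the first-order condition is $V=(\tr G)G=\Gamma^\star$. \qed

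\subsection{Proof of Theorem \ref{t:clt}}\label{p:clt}
\emph{The reserve.} The average in Step 1 is unbiased for $E_\theta[f-f_t]$. Its variance is $O(E\|f-f_t\|^2/(\delta L))=o(1/\uC)$.

\emph{The pilot.} For the rules under consideration, $\|T_j(f_t)\|=O(Bt)$ and $1\le\hat c_j=O(B)$. On a block with at most $B$ cells, the density of $P_\theta$ relative to $P$ is $1+O(B/\sqrt L)$. So $\nu_j$ and $\cov T_j(f_t)$ differ between the two laws by $O(B^3t^2/\sqrt L)=o(L^{-1/10})$. By Hoeffding's inequality,
\begin{equation}\label{e:good}
\max_j\left\{\|\hat V_j-\cov_PT_j(f_t)\|+|\hat\nu_j-\nu_j|\right\}\le L^{-1/10}
\end{equation}
except with probability $O(B\exp\{-c_0L^{1/10}/B^4\})$ for some $c_0>0$, which is negligible.

On \eqref{e:good}, we have $\hat c_j\ge(1-o(1))c(R_j)$ uniformly in $j$. For each fixed $j$ we also have $\hat c_j\to c(R_j)$, and
\[
\hat c_{\hat\jmath}\var_PT_{\hat\jmath}(f_t)\le\hat c_j\var_PT_j(f_t)+o(1)\to c(R_j)\var_PT_j(f).
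\]
By Lemma \ref{l:count}, the infimum of the right side over $j$ is $\gamma^\star$. The Claim in Appendix \ref{p:cov} therefore applies along any sequence of pilot outcomes satisfying \eqref{e:good}. It gives $\hat c_{\hat\jmath}\cov_PT_{\hat\jmath}(f_t)\to\Gamma^\star$ uniformly on that event. The same holds with $\cov_{P_\theta}T_{\hat\jmath}(f_t)$ or $\hat V_{\hat\jmath}$ in place of the covariance under $P$. Since $\uC/\hat n=(1+o(1))\hat c_{\hat\jmath}/(1-\delta_0)$, the estimator $\hat\Gamma$ is consistent.

\emph{Feasibility.} Steps 1 and 3 use at most a fraction $1-1/B$ of the rows and of the columns. The pilot uses $O(B\sqrt L)=o(\uC/B)$ lines and $o(L/B)$ cells. On \eqref{e:good}, the expected number of cells needed in Step 3 is at most $(1-\delta-1/B)L+O(L^{9/10})$. This number is a sum of $\hat n\le\uC$ independent terms bounded by $B$. Running out of budget is therefore negligible, by Hoeffding's inequality.

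\emph{The main sample.} Ignore the budget limit and condition on a pilot satisfying \eqref{e:good}. Step 3 averages i.i.d.\ vectors with mean $E_\theta f_t$. After centering and multiplying by $\sqrt{\uC}$, each summand is $O(B^2t/\sqrt L)=o(1)$, and the total covariance tends to $\Gamma^\star/(1-\delta_0)$. The Lindeberg--Feller theorem gives the normal limit. The average in Step 3 is always $O(Bt)$, so negligible events affect neither this limit nor the second moment. \qed

\subsection{Proof of Theorem \ref{t:gain}}
\emph{Lower bound in (i).} Put
\[
I(h)=\frac{E\|u\|^2}{\lambda_1\vee\Lambda}+\frac{E\|v\|^2}{\lambda_2\vee\Lambda}+\frac{\|s\|_\star^2}{\Lambda}.
\]
A rule meets at most $\min\{n_1,\nu\}\le c(R)/(\lambda_1\vee\Lambda)$ rows on average, and similarly for columns. For an unbiased rule, Lemma \ref{l:score} therefore gives $\dot\mu(h)^2\le c(R)\var_P(T)\,I(h)$. Now truncate the three functions
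\[
(\lambda_1\vee\Lambda)a,\qquad(\lambda_2\vee\Lambda)b,\qquad\Lambda\bar\sigma(f-m)/\sigma
\]
at norm $n$ and recenter them, the last one conditionally on $(\alpha_1,\beta_1)$. Neither operation increases $I$. The resulting directions $h_n$ satisfy
\begin{equation}\label{e:lf}
I(h_n)\le\underline\gamma,\qquad\dot\mu(h_n)\to\underline\gamma .
\end{equation}
Hence $\gamma^\star\ge\underline\gamma$.

\emph{Upper bound in (i).} For $q=1,2$, let $x_q=\lambda_q/\Lambda$ and $n_q=\lceil\nu/x_q\rceil$, with $n_q=\nu$ if $x_q=0$. Choose $\nu$ cells of an $n_1\times n_2$ block so as to minimize the sum of the squared row and column counts. The row counts $d_i$ differ by at most one. Otherwise, moving a cell within its column from a fuller row to an emptier one would reduce the sum. The same holds for columns. Therefore $\nu^{-1}\sum_id_i^2\to x_1+1-\kappa(x_1)$ as $\nu\to\infty$, and likewise for columns. The plain average of these cells has $c(R)\sim\Lambda\nu$, and
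\[
c(R)\var T\to\Lambda\left[\{x_1+1-\kappa(x_1)\}\sigma_a^2+\{x_2+1-\kappa(x_2)\}\sigma_b^2+\var(f-a-b)\right]=\overline\gamma .
\]

\emph{Parts (ii) and (iii).} In the additive case of (ii), $\underline\gamma=\overline\gamma$. For the other claims, fix $\epsilon>0$. Let $\omega$ be proportional to $(\sigma\wedge n)+1/n$, with $E\omega=1$. Then
\[
E[\sigma^2/\omega]\le(\bar\sigma+E\sigma^2/n)(\bar\sigma+1/n)<\bar\sigma^2+\epsilon
\]
for large $n$. By Lemma \ref{l:anchor} there is an $r$, not depending on $\Lambda$, for which the anchor approximations $\hat m$ and $\hat\omega$ satisfy $E[\|f-\hat m\|^2/\hat\omega]\le\bar\sigma^2+\epsilon$. Here $E\hat\omega=1$, and $\hat\omega$ can be taken to have the same positive upper and lower bounds as $\omega$.

Read $r$ anchor rows and columns. Read each of $n_1\times n_2$ further cells independently with probability $p\hat\omega_{ij}$, and let $Z_{ij}$ be the indicator. The output
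\[
T=\frac1{n_1n_2}\sum_{i,j}\left\{\hat m_{ij}+\frac{Z_{ij}}{p\hat\omega_{ij}}\left(f(W_{ij})-\hat m_{ij}\right)\right\}
\]
is unbiased for $f$. It satisfies
\[
\var T\le\frac{\sigma_a^2}{n_1}+\frac{\sigma_b^2}{n_2}+\frac{\var f}{n_1n_2}+\frac{\bar\sigma^2+\epsilon}{pn_1n_2},\qquad \nu=pn_1n_2+r(n_1+n_2)+r^2 .
\]
If $P$ is degenerate, take $n_1=n_2\to\infty$ and $p=n_1^{-1/2}$. This gives $\gamma^\star\le\Lambda(\bar\sigma^2+\epsilon)$.

For (iii), let $r'=r/\lambda_1+r/\lambda_2$ and $\Lambda<1/r'$. Take $n_q=\lceil x/\lambda_q\rceil$ and $pn_1n_2=x(1/\Lambda-r')$, and let $x\to\infty$. Then $c(R)\sim x$, so
\[
\gamma^\star\le\tr\Gamma_A+\Lambda(\bar\sigma^2+\epsilon)/(1-r'\Lambda).
\]
Together with (i), these bounds prove (ii) and (iii).

\emph{Part (iv).} By (i), $\gamma^\star=\tr\Gamma$ forces $a=b=0$, and so does constancy of $m$. When $a=b=0$, part (ii) gives $\tr\Gamma-\gamma^\star=\Lambda(\var m+\var\sigma)$. \qed

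\subsection{Proof of Theorem \ref{t:lam}}
For given $h$ and $K$, let $\varrho^2=\sup_{\|\theta\|\le K/\sqrt L}E_\theta\|\check\mu-\mu(P_\theta)\|^2$. Projecting $\check\mu$ on a fixed ball that contains all the $\mu(P_\theta)$ does not increase $\varrho$. We may thus assume that $\check\mu$ is bounded.

For (i), Lemma \ref{l:score} gives $\dv E_\theta\check\mu\le\varrho\{(1+o(1))\uC I(h)\}^{1/2}$ uniformly in $\theta$. Lemma \ref{l:vt} then yields
\[
\dot\mu(h)\le\varrho\sqrt{\uC}\left\{\sqrt{I(h)}+J/(K\sqrt\Lambda)+o(1)\right\}+o(1).
\]
Let $K\to\infty$ and use \eqref{e:lf}.

For (ii), discard types of probability zero. Merge row types $x,x'$ with $Q_{xy}=Q_{x'y}$ for all $y$, and do the same for columns. A direction for the merged model is also one for the original model. An \emph{automorphism} is a pair of permutations, of the row types and of the column types, that preserves the type probabilities and $(Q_{xy})$. Every gradient is invariant under automorphisms.

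\emph{Step 1: the functional $\D$ is close to a direction.}
Let $\Psi_0=\{\psi:u_\psi=v_\psi=0\}$. By \eqref{e:hb} and Lemma \ref{l:debias}, $|\D(\psi)|\le\sqrt\Lambda\|s_\psi\|_2$ on $\Psi_0$. By the Riesz theorem, $\D(\psi)=E[s_\psi^\top s^0]$ on $\Psi_0$ for some $s^0$ in the $L^2$ closure of $\{s_\psi:\psi\in\Psi_0\}$.

The functional $\psi\mapsto\D(\psi)-E[s_\psi^\top s^0]$ vanishes on $\Psi_0$, so it is a linear function of $(u_\psi,v_\psi)$. This pair ranges over a finite-dimensional space, because there are finitely many types. Hence there are centered invariant functions $u,v$ with
\[
\D(\psi)=E[u_\psi^\top u+v_\psi^\top v+s_\psi^\top s^0]\qquad\text{for all }\psi\in\Psi .
\]

Truncate and recenter $s^0$ to obtain a bounded invariant $s$, and put $h=(u,v,s)$. With finitely many types, $\|\cdot\|_\star$ and $\|\cdot\|_2$ are equivalent, so $\|s-s^0\|_\star$ can be made arbitrarily small. If a rule represents $\psi$, then Lemma \ref{l:score} and \eqref{e:grad}, extended by continuity from bounded directions, give
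\[
|E[s_\psi^\top(s-s^0)]|\le\|s-s^0\|_\star(\nu\var_PT)^{1/2}.
\]
For any $\epsilon>0$ we can therefore choose an invariant direction $h$ such that
\begin{equation}\label{e:dual}
\dot\mu(h)\ge\sqrt{\gamma^\star}-\epsilon,\qquad
\dv_\zeta E_\zeta T\big|_{\zeta=0}\le(1+\epsilon)\{c(R)\var_PT\}^{1/2}
\end{equation}
for every rule with bounded output. This inequality concerns only the point $P$. The next steps transfer it to $P_\theta$.

\emph{Step 2: recovering types.}
Append $r=\lceil L^{1/6}\rceil$ anchor rows and columns to the $N\times M$ array. We construct a decoder that reads the $r\times r$ anchor block and then labels any requested line from its $r$ anchor cells. Except on a negligible event, a given line receives the image of its type under an automorphism $\mathfrak a$. This automorphism depends only on the anchor block and its types. The error bound holds conditionally on all variables of the $N\times M$ array.

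Fix a finite family of Borel sets $F$ that separates the distinct laws among the $Q_{xy}$. Put $k_F(x,x')=E[Q_{x\beta_1}(F)Q_{x'\beta_1}(F)]$. If $x\ne x'$, then $k_F(x,x)-2k_F(x,x')+k_F(x',x')>0$ for some $F$. Hence $k_F(x,x'')\ne k_F(x',x'')$ for some $x''\in\{x,x'\}$.

For distinct rows $i,i''$, the average of $\one_F(W_{ij})\one_F(W_{i''j})$ over the anchor columns estimates $k_F(\alpha_i,\alpha_{i''})$. Consider the anchor rows and one further row. By Hoeffding's inequality, outside a negligible event all these estimates are within a fixed small tolerance, and every type occurs at least three times among the anchors. Comparing two rows against all other anchor rows then decides whether they have the same type. Columns are treated in the same way.

Finally, name the classes of anchors so that the class frequencies, and the frequencies of the sets $F$ between classes, match the model within the tolerance. The true naming does so outside a negligible event. For a small enough tolerance, every naming that does so differs from the true one by an automorphism. This defines $\mathfrak a$, which we set to the identity in case of failure.

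\emph{Step 3: simulating $P_\theta$ from $P$.}
Fix $\|\theta\|\le K/\sqrt L$; all bounds below are uniform in $\theta$. Mark each row, column and cell of the $N\times M$ array independently with probability $p=L^{-1/3}$. Build a new array $W^*$ as follows.
\begin{itemize}
\item An unmarked line keeps its type. A marked row or column receives a new type, drawn with density $1+\theta^\top u/p$ or $1+\theta^\top v/p$. Call the resulting types $\alpha^*_i,\beta^*_j$.
\item A cell in a marked line is drawn afresh from $(1+\theta^\top s)Q_{\alpha_i^*\beta_j^*}$.
\item A marked cell in two unmarked lines is drawn afresh from $(1+\theta^\top s/p)Q_{\alpha_i\beta_j}$.
\item Every other cell is copied from $W$.
\end{itemize}
These are probability laws for large $L$, since $\|\theta\|/p\to0$. If $W\sim P$, then $(\alpha^*,\beta^*,W^*)$ has the law $P_\theta$.

Run the algorithm on $W^*$, generating cells only when they are requested. Given $(\alpha^*,\beta^*,W^*)$ and the seed of the algorithm, a row is marked with probability $(p+\theta^\top u)/(1+\theta^\top u)\le2p$. The same bound holds for a column, and for a cell in unmarked lines. The requested cells are determined by the conditioning variables. So the algorithm requests at most $6pL$ freshly drawn cells on average.

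Now let $W\sim P_\zeta$, keeping the construction fixed. Let $S'$ be the sum of $u$ and $v$ over the unmarked lines that are met, and of $s$ over the copied cells that are read. Let $S_\theta$ be the score of Lemma \ref{l:score} for the run on $W^*$. That lemma gives
\[
\dv_\zeta E_\zeta\check\mu(W^*)\big|_{\zeta=0}=E[\check\mu(W^*)^\top S'],\qquad \dv_\theta E_\theta\check\mu=E[\check\mu(W^*)^\top S_\theta].
\]
Reveal the mark and the starred value of each item when it is first met. Under $P$, both $S'$ and $S_\theta$ are martingales for this filtration, with at most $3L$ increments. Their increments differ by $O(\|\theta\|)$ at unchanged items and by $O(1)$ at the others. Hence $E\|S'-S_\theta\|^2=O(L\|\theta\|^2+pL)=o(L)$. Centering $\check\mu(W^*)$ at $\mu(P_\theta)$, we obtain
\begin{equation}\label{e:transfer}
\dv_\theta E_\theta\check\mu\le\dv_\zeta E_\zeta\check\mu(W^*)\big|_{\zeta=0}+o(\sqrt L)\,\varrho .
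\end{equation}

\emph{Step 4: turning the simulation into a rule.}
The simulation needs latent types only to generate a freshly drawn cell. Let $R$ be the rule on the $(N+r)\times(M+r)$ array that uses decoded labels in their place, and let $T$ be its output. Let $T^\circ$ be the output when the labels are exactly $\mathfrak a(\alpha_i)$ and $\mathfrak a(\beta_j)$.

Since $h$ is invariant and $\mathfrak a$ is independent of the $N\times M$ array, $T^\circ$ has the same law as $\check\mu(W^*)$ under every $P_\zeta$. Under $P$, the runs defining $T$ and $T^\circ$ coincide outside a negligible event. This follows from Step 2 and a union bound over the at most $2L$ lines met in the second run. The two runs together involve $O(Lr)$ items, so Lemma \ref{l:score} gives
\[
\left|\dv_\zeta E_\zeta(T-T^\circ)\big|_{\zeta=0}\right|\le O(\sqrt{Lr})\,\|T-T^\circ\|_2=o(1).
\]
On average $R$ reads at most $L+r^2+12prL+o(1)=L+O(L^{5/6})$ cells. Thus $c(R)\le(1+o(1))\uC$. Also, $(\var_PT)^{1/2}\le\varrho+o(1/L)$. Combining these facts with \eqref{e:dual} and \eqref{e:transfer},
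\[
\dv_\theta E_\theta\check\mu\le(1+\epsilon+o(1))\varrho\sqrt{\uC}+o(1).
\]
Lemma \ref{l:vt} now gives $\sqrt{\gamma^\star}-\epsilon\le\varrho\sqrt{\uC}\{1+\epsilon+J/(K\sqrt\Lambda)+o(1)\}+o(1)$. Let $K\to\infty$ and then $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{t:large}}
\emph{Part (i).} In this part, $L^q$ norms refer to $P_\theta$, the pilot draws, and an independent uniform cell $(i,j)\in\mathcal I$. Let $l$ be the stratum of that cell, and let $\Pi$ denote averaging within strata.

We claim that $\Pi\phi-Q_{\alpha_i\beta_j}\phi\to0$ in $L^q$ whenever $q\in\{1,2\}$ and $E|\phi(W_{11})|^q<\infty$. Since $\Pi$ is a contraction, it suffices to treat bounded $\phi$ and $q=2$. Write $m_\phi=Q_{\alpha_i\beta_j}\phi$. Given all row and column effects and the anchor cells, the strata are fixed and the cells in $\mathcal I$ are independent, with means $m_\phi+O(\|\theta\|)$. Hence
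\[
\|\Pi(\phi-m_\phi)\|_2^2=O(H/|\mathcal I|+\|\theta\|^2)\to0 .
\]
The anchor approximation $\hat m_\phi$ of Lemma \ref{l:anchor} is constant on strata, so $\|\Pi m_\phi-m_\phi\|_2\le\|\hat m_\phi-m_\phi\|_2$. The right side tends to zero under $P$. It also does so under $P_\theta$, because it involves only $O(r^2)=O(\log^2L)$ items. This proves the claim.

Let $\Sigma_l$ be the covariance of $f_t$ over the cells of stratum $l$, and put $\sigma_l^2=\tr\Sigma_l$. The claim for $f$ and $ff^\top$, together with $f_t\to f$ in $L^2$, gives $\Sigma_l-\Sigma(\alpha_i,\beta_j)\to0$ in $L^1$. Hence $\sigma_l-\sigma\to0$ in $L^2$. By Hoeffding's inequality, outside a negligible event
\[
\sigma_l^2\le\hat\sigma_l^2\le\sigma_l^2+2L^{-1/10}\quad\text{for all }l .
\]
It follows that $\hat\sigma_l-\sigma\to0$ and $\hat\sigma\to\bar\sigma$ in $L^2$. For the latter we use that the average of $\sigma(\alpha_i,\beta_j)$ over $\mathcal I$ has variance $O(1/\uC)$.

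Put $\omega_l=n_l/(L'\pi_l)$. Then $\omega_l\ge\hat\sigma_l/\hat\sigma$, so $1/\omega_l=O(L^{1/10})$ always. Moreover, $\sum_l\pi_l(\omega_l-\hat\sigma_l/\hat\sigma)\le H/L'\to0$. Given the data and the pilot, the stratified mean is unbiased for the average of $f_t$ over $\mathcal I$, and $L'$ times its covariance is $\sum_l\pi_l\Sigma_l/\omega_l$.

Off the negligible event, $\tr\Sigma_l/\omega_l\le\sigma_l\hat\sigma$, and $\sigma_l\hat\sigma-\sigma\bar\sigma\to0$ in $L^1$. This gives uniform integrability, and shows that $\Sigma_l/\omega_l\to0$ in probability on $\{\sigma=0\}$. On $\{\sigma>0\}$ we have $\omega_l-\sigma/\bar\sigma\to0$ in probability. Thus $\Sigma_l/\omega_l-\bar\sigma\Sigma/\sigma\to0$ in $L^1$, and averaging over the cell gives
\[
\sum_l\pi_l\Sigma_l/\omega_l\to\Gamma_S\quad\text{in }L^1 .
\]
Each centered summand of the stratified mean is at most $2t/(L'\omega_l)=O(L^{-17/20})$ in norm, so the Lindeberg condition holds. The reserve contributes a mean squared error $O(E\|f-f_t\|^2/(\delta L))=o(1/L)$. Since $L'/L\to1-\delta_0$ and $|\mathcal I|/(NM)\to1$, part (i) follows.

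\emph{Part (ii).} Take $u=v=0$, and let $s$ be a truncated and recentered version of $(f-m)/\sigma$. Then $\|s\|_\star\le1$, and $\dot\mu(h)$ is arbitrarily close to $\bar\sigma$. Let $\bar m_\theta$ be the $P_\theta$-conditional mean of $\bar f_{NM}$ given all row and column effects. Then $E_\theta\|\bar f_{NM}-\bar m_\theta\|^2=O(1/(NM))=o(1/L)$.

Put $\varrho^2=\sup_{\|\theta\|\le K/\sqrt L}E_\theta\|\check\mu-\bar m_\theta\|^2$, which we may assume finite. The score $S_\theta$ has mean zero given the effects, so
\[
\dv E_\theta\check\mu=E_\theta[(\check\mu-\bar m_\theta)^\top S_\theta]\le(1+o(1))\varrho\sqrt L .
\]
As $E_\theta\bar m_\theta=\mu(P_\theta)$, Lemma \ref{l:vt} gives $\dot\mu(h)\le\varrho\sqrt L\{1+J/K+o(1)\}+o(1)$. Let $K\to\infty$. \qed

\subsection{Proof of Corollary \ref{c:ols}}
Since $\mu_0-\mu=O_P(L^{-3/8})$, a Taylor expansion gives $\hat\varphi-\varphi(\mu)=\hat z-A_0\mu+O_P(L^{-3/4})$. The preliminary cells are independent of the rest of the procedure, and $A_0\to A$ in probability. Along any deterministic sequence $A_0\to A$, we have $\|A_0f_t\|=O(t)$, $A_0f_t\to Af$ in $L^2$, and $E\|A_0(f-f_t)\|^2=o(\delta)$. These are the only properties of the truncation used in Appendix \ref{p:clt}. That proof therefore gives the limit of $\sqrt{\uC}(\hat z-A_0\mu)$, conditionally on the preliminary cells. \qed

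\section{Useful Lemmas}\label{s:lem}

An \emph{item} is a row effect, a column effect or a cell. An \emph{exploration} reveals a bounded number of distinct items one at a time, using an independent seed and the items already revealed. It reveals a cell only after the effects of its two lines. A rule defines an exploration if the effect of each line is revealed when the line is first met. For an item $e$, let $h_e$ be the corresponding value of $u$, $v$ or $s$.

\begin{lemma}[Scores]\label{l:score}
For an exploration, let $S_\theta=\sum_eh_e/(1+\theta^\top h_e)$, summed over the revealed items. Under $P_\theta$ this is a martingale with mean zero. If $T$ is an integrable function of the seed and the revealed items, then $\dv E_\theta T=E_\theta[T^\top S_\theta]$. Moreover,
\[
E_\theta\|S_\theta\|^2\le(1+O(\|\theta\|))\left(\nu_1E\|u\|^2+\nu_2E\|v\|^2+\nu_3\|s\|_\star^2\right),
\]
where $\nu_1,\nu_2,\nu_3$ are the expected numbers of rows, columns and cells revealed under $P_\theta$.
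\end{lemma}
\begin{proof}
Given the past, the next item has density $1+\theta^\top h_e$ relative to its conditional law under $P$. The whole record thus has density $\prod_e(1+\theta^\top h_e)$, a polynomial in $\theta$ with bounded coefficients. Differentiation gives the identity. Each increment of $S_\theta$ has conditional mean zero, and summing the conditional second moments gives the bound.
\end{proof}

The next lemma is the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

\begin{lemma}\label{l:vt}
There is a constant $J$, depending only on $k$, with the following property. If $\|E_\theta\check\mu-\mu(P_\theta)\|\le\varrho$ and $\dv E_\theta\check\mu\le x$ for all $\|\theta\|\le K/\sqrt L$, then $\dot\mu(h)\le x+\varrho J\sqrt L/K+o(1)$.
\end{lemma}
\begin{proof}
Take a smooth density supported in the unit ball, and let $J$ be the integral of the norm of its gradient. Let $\varpi$ be its rescaling to radius $K/\sqrt L$. Then
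\[
\int\dv\mu(P_\theta)\,\varpi\,d\theta=\int\dv E_\theta\check\mu\;\varpi\,d\theta+\int\{E_\theta\check\mu-\mu(P_\theta)\}^\top\nabla\varpi\,d\theta\le x+\varrho J\sqrt L/K .
\]
The left side tends to $\dot\mu(h)$, since $\mu(P_\theta)$ is a fixed polynomial in $\theta$.
\end{proof}

\begin{lemma}[Audited Simple Rules Suffice]\label{l:count}
$\inf_jc(R_j)\var_PT_j(f)=\gamma^\star$.
\end{lemma}
\begin{proof}
Each $T_j(f)$ is unbiased, so the infimum is at least $\gamma^\star$. Conversely, take an unbiased rule with finite variance. Precede it by a uniform random relabeling of rows and of columns, which changes neither its cost nor its variance.

We first show, by the argument of Halmos (1946), that $e(w)=E[T|W=w]-\bar f(w)$ vanishes for every block $w$. Let $P'$ resample the rows of $w$ with probabilities $(p_i)$ and its columns with probabilities $(q_j)$. Then $E_{P'}e$ is a polynomial, homogeneous in $p$ and in $q$, that vanishes on the product of the simplices. It is therefore identically zero. Its coefficient of $\prod_ip_i\prod_jq_j$ is $n_1!\,n_2!\,e(w)$, so $e(w)=0$.

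The rule is specified by finitely many measurable functions: a decision and an output for each ordered list of cells. Take the seed to be uniform on $[0,1]$. Each of these functions is a limit in probability of functions of finitely many binary digits of the seed and of $\mathcal B_r$-atoms of the listed cells. Truncating the output and then approximating, we obtain simple rules with $\|T_0-T\|_2\to0$ whose expected numbers of cells tend to $\nu$.

Since $\bar f=E[T|W]$, the audited output \eqref{e:audit} satisfies $\|T(f)-T\|_2\le(1+\rho^{-1/2})\|T_0-T\|_2$. The audit raises the cost by at most $\Lambda\rho n_1n_2$. Let $T_0\to T$ and then $\rho\to0$.
\end{proof}

For the next lemma, index the lines by $0,1,2,\dots$. Let $\mathcal A_r$ be generated by the $\mathcal B_r$-atoms of the cells $(i,j)\in\{0,\dots,r\}^2\setminus\{(0,0)\}$. For a function $\eta$ of $(\alpha_0,\beta_0)$, its \emph{anchor approximation} is $\hat\eta=E[\eta|\mathcal A_r]$, which takes finitely many values. We write $\hat\eta_{ij}$ for its value when row $i$ and column $j$ play the role of row and column $0$. The lemma belongs to the circle of ideas in Aldous (1981); we give a direct proof.

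\begin{lemma}[Anchors]\label{l:anchor}
If $g$ is an integrable function of finitely many cells, then $E[g|\alpha_0,\beta_0]$ is measurable with respect to $\mathcal A_\infty=\bigvee_r\mathcal A_r$, up to null sets. Consequently, $\hat\eta\to\eta$ in $L^2$ for every square integrable function $\eta$ of such conditional means.
\end{lemma}
\begin{proof}
Suppose first that $g$ does not involve $W_{00}$. Moving its nonzero indices to disjoint sets produces $\mathcal A_\infty$-measurable copies of $g$ that are i.i.d.\ given $(\alpha_0,\beta_0)$. Their averages converge to $E[g|\alpha_0,\beta_0]$.

Next let $g=\phi(W_{00})$ with $|\phi|\le1$. Regard $F(x,y)=Q_{xy}\phi$ as a Hilbert--Schmidt operator, of norm at most one. For $q\ge1$, take a path of $2q+1$ cells that leads from row $0$ to column $0$ through distinct lines. It avoids the cell $(0,0)$. The product of $\phi$ along it has conditional mean $((FF^*)^qF)(\alpha_0,\beta_0)$, which is $\mathcal A_\infty$-measurable by the first case. The kernel $F-(I-FF^*)^nF$ is a linear combination of these kernels. By the singular value decomposition it converges to $F$ in $L^2$. So $F(\alpha_0,\beta_0)$ is $\mathcal A_\infty$-measurable.

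Given $(\alpha_0,\beta_0)$, the cell $W_{00}$ is independent of all the others. The assertion therefore holds for products of functions of the two kinds, and these span a dense subspace of $L^1$. The last statement is martingale convergence.
\end{proof}

\begin{lemma}[Functionals without Row and Column Gradients]\label{l:debias}
If $\psi\in\Psi$ has $u_\psi=v_\psi=0$, then $|\psi|_P\le\sqrt\Lambda\,\|s_\psi\|_2$.
\end{lemma}
\begin{proof}
Let $g$ be a symmetric kernel for $\psi$ on $n_1\times n_2$ blocks. Let $\eta=E[\chi|\alpha_1,\beta_1]$, with anchor approximation $\hat\eta$. Read $r$ anchor rows and columns. Read each of $n\times n$ further cells independently with probability $p$, and let $Z_e$ be the indicator for cell $e$. With $\operatorname{avg}_\mathsf b$ denoting the average over all $n_1\times n_2$ sub-blocks $\mathsf b$ of these cells, define
\[
U=\operatorname{avg}_\mathsf b g(W_\mathsf b),\qquad
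T=\operatorname{avg}_\mathsf b\Big\{g(W_\mathsf b)\prod_{e\in \mathsf b}\frac{Z_e}p\Big\}-\frac1{n^2}\sum_e\Big(\frac{Z_e}p-1\Big)\hat\eta_e .
\]
Then $E[T|W]=U$, so this rule represents $\psi$. Keep $p$ and $r$ fixed and let $n\to\infty$. The cost is $(1+o(1))\Lambda pn^2$.

Because $u_\psi=v_\psi=0$, the values of $g$ on two sub-blocks that share at most one line are uncorrelated. The other pairs form a fraction $O(n^{-2})$ of all pairs. Hence $\var U\le C_g/n^2$, with $C_g$ not depending on $p$ or $r$.

Expand $T-U=\sum_Fc_F\prod_{e\in F}(Z_e/p-1)$ over nonempty sets $F$ of at most $n_1n_2$ cells. The terms are orthogonal given the data. If $|F|\ge2$, then $F$ meets $q\ge3$ lines and $\|c_F\|_2=O(n^{-q})$. There are $O(n^q)$ such sets for each $q$, so together they contribute $O(n^{-3})$ to the variance. For a single cell,
\[
n^2c_{\{e\}}=n_1n_2\operatorname{avg}_{\mathsf b\ni e}g(W_\mathsf b)-\hat\eta_e\to\chi_e-\hat\eta_e\quad\text{in }L^2 .
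\]
This holds because sub-blocks that share only the two lines of $e$ are independent given the effects of those lines and $W_e$. Therefore
\[
|\psi|_P^2\le\limsup_n\Lambda pn^2\var T\le\Lambda\left\{pC_g+\left(\|s_\psi\|_2+\|\eta-\hat\eta\|_2\right)^2\right\}.
\]
Let $p\to0$ and $r\to\infty$, and apply Lemma \ref{l:anchor}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. \emph{Journal of Multivariate Analysis} 11.

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Annals of Mathematical Statistics} 20.

Blom, G. (1976). Some properties of incomplete $U$-statistics. \emph{Biometrika} 63.

Chen, X. and K. Kato (2019). Randomized incomplete $U$-statistics in high dimensions. \emph{Annals of Statistics} 47.

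Chiang, H. D., J. Li and Y. Sasaki (2021). Algorithmic subsampling under multiway clustering. arXiv:2103.00557.

Davezies, L., X. D'Haultf\oe uille and Y. Guyonvarch (2025). Analytic inference with two-way clustering. Preprint.

Davy, L., S. Cl\'emen\c con and C. Laclau (2026). Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.

\'Etor\'e, P. and B. Jourdain (2010). Adaptive optimal allocation in stratified sampling methods. \emph{Methodology and Computing in Applied Probability} 12.

Fisch, A., D. Deutsch, J. Maynez, A. Agarwal, J. Berant, W. Cohen, A. Globerson and J. Eisenstein (2026). CollabEval: Statistically efficient collaborative model evaluation via matrix completion. arXiv:2607.05046.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

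Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17.

Hounyo, U., J. Lin, X. Song and H. Wang (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Janson, S. (1984). The asymptotic distributions of incomplete $U$-statistics. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 66.

Kong, X. and W. Zheng (2021). Design based incomplete $U$-statistics. \emph{Statistica Sinica} 31.

Lee, A. J. (1982). On incomplete $U$-statistics having minimum variance. \emph{Australian Journal of Statistics} 24.

Lee, S. and S. Ng (2020). An econometric perspective on algorithmic subsampling. \emph{Annual Review of Economics} 12.

Leung, D. (2024). Berry--Esseen theorems for the asymptotic normality of incomplete $U$-statistics with Bernoulli sampling. arXiv:2406.05394.

Lov\'asz, L. and B. Szegedy (2010). Regularity partitions and the topology of graphons. In \emph{An Irregular Mind}. Springer.

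Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.

Miglioli, C. and J. Awan (2025). Incomplete $U$-statistics of equireplicate designs: Berry--Esseen bound and efficient construction. arXiv:2510.20755.

Neyman, J. (1934). On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society} 97.

Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63.

Zrnic, T. and E. J. Cand\`es (2024). Active statistical inference. \emph{International Conference on Machine Learning}.

\endgroup
\end{document}
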